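# Sharp oracle inequalities for a recentred Group Lasso in the high dimensional logistic model, and the price of small variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the log-odds $f_0$ of a fixed design logistic model by a sparse combination of $p$ given functions, without assuming that $f_0$ is such a combination. Under a restricted eigenvalue condition, Kwemou's oracle inequality for the Group Lasso has leading constant $1+\eta$ and a remainder proportional to $1/\epsilon_0$. Here $\epsilon_0$ bounds the variances from below and is exponentially small in $\|f_0\|_\infty$. From $O(\log^2 n)$ convex programs we build an estimator with leading constant one, for which the factor $1/\epsilon_0$ falls to $1/\sqrt{\epsilon_0}$ as the approximation error decreases. No tuning of the Lasso or of Slope achieves this. If sparse PCA with a negative spike is hard, our trade-off between approximation and estimation errors has the best exponents possible in polynomial time.

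## Introduction

Binary data often contain observations whose outcome is almost certain. The logistic likelihood is nearly flat at such points, and this weakens the guarantees available for sparse estimators. We study how much of this loss is necessary. The observations $Y_1,\dots,Y_n\in\{0,1\}$ are independent, the points $z_i$ are fixed, and
$$
\mathbb P(Y_i=1)=\pi(f_0(z_i)),\qquad \pi(t)=\frac{e^t}{1+e^t}.
$$
The unknown $f_0$ is approximated by $f_\beta=\sum_{j\le p}\beta_j\phi_j$. Accuracy is measured by the excess logistic risk $\mathcal E$.

**Previously known results.** Our starting point is Kwemou [18, Theorems 1.2 and 2.2]. Suppose that $\|f_0\|_\infty\le c_1$, that the dictionary is bounded, and that the restricted eigenvalue (RE) condition of [7, 20] holds with cone constant $3+4/\eta$. For the Group Lasso over $\{\|f_\beta\|_\infty\le L\}$, $L\ge1$, the result there reads
$$
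\mathcal E(\hat f)\le(1+\eta)\inf_\beta\Big\{\mathcal E(f_\beta)+C(\eta)\frac{(L+c_1)\rho}{\epsilon_0}\Big\},\qquad \epsilon_0=\pi'(c_1)\asymp e^{-c_1}. \tag{1}
$$
Here $\rho$ is the sparse rate, of order $sm\log p/(n\mu^2)$ for $s$ groups of size $m$ and RE constant $\mu$. Related earlier bounds are in [3, 23].

Later work improved the leading constant or the logarithm. Van de Geer [24, Chapter 7] and Elsener and van de Geer [13] obtain leading constant one under a two point margin condition. On the set above, that condition costs a factor of order $e^{L}$. For linear $f_0$, Abramovich and Grinshtein [1, Theorem 5] bound the risk of logistic Slope by a multiple of $\epsilon_0^{-1}s\log(ep/s)/n$. See [2, 12] for random designs and groups. Exponential constants can be avoided online by aggregation [14], but for sparse classes this involves all supports. To our knowledge, every published fast rate for a polynomial time estimator under the hypotheses of (1) pays at least $1/\epsilon_0$.

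We prove that one estimator satisfies
$$
\mathcal E(\hat f)\le\inf_\beta\bigg\{\mathcal E(f_\beta)+C\min\bigg(\frac{L\rho}{\epsilon_0},\ \sqrt{\frac{L\rho\,\mathcal E(f_\beta)}{\epsilon_0}}+\frac{L\rho}{\sqrt{\epsilon_0}}+L^2\rho\bigg)\bigg\}. \tag{2}
$$
The first branch is (1) with leading constant one. The second halves the exponent of $\epsilon_0$ when the approximation is good. For groups it requires a mild lower bound on $n\epsilon_0$. It also extends, adaptively, to arbitrary $f_0$. With sorted weights, $\rho$ is of order $s(m+\log(eg/s))/(n\mu^2)$ for $g$ orthonormalised groups.

Section 1 contains the procedure and its oracle inequalities. Section 2 specialises them to the Lasso and gives two lower bounds. Proofs are in Section 4 and the Appendix.

**Definitions and notations.** A function $h$ is identified with the vector of its values $h_i=h(z_i)$, and products act coordinatewise. Put $\langle h,h'\rangle_n=\frac1n\sum_ih_ih_i'$, with norm $\|\cdot\|_n$, and $\|h\|_\infty=\max_i|h_i|$. Let
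$$
\pi_0=\pi(f_0),\quad \xi=Y-\pi_0,\quad w_i=\operatorname{Var}(Y_i)=\pi'(f_0(z_i)),\quad \|h\|_w^2=\frac1n\sum_iw_ih_i^2 .
$$
The empirical risk is $\hat R(f)=\frac1n\sum_i[\log(1+e^{f_i})-Y_if_i]$, and $\mathcal E(f)=\mathbb E\hat R(f)-\mathbb E\hat R(f_0)$ is the mean Kullback–Leibler divergence. We write $[t]_c$ for the projection of $t$ on $[-c,c]$.

The groups $G_1,\dots,G_g$ partition $\{1,\dots,p\}$, and $m=\max_l|G_l|$. The blocks of $\beta$ are $\beta^l$, their Euclidean norms in decreasing order are $\|\beta\|_{(1)}\ge\dots\ge\|\beta\|_{(g)}$, and $J(\beta)=\{l:\beta^l\ne0\}$. The matrix $X=(\phi_j(z_i))$ has blocks $X_l$. Set $\Phi_l=X_l^TX_l/n$ and $T=\max_l\operatorname{tr}\Phi_l$, and let $v$ be the largest Euclidean norm of a row of a block. Finally, $C$ is a numerical constant that may change from line to line.

## 1. Group Lasso for the logistic regression model

### 1.1 Estimation procedure

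Fix $L\ge1$, $x\ge1$ and a positive $\theta\ge\max_l\|\Phi_l\|_{\rm op}$. Let $\Gamma=\{\beta:\|f_\beta\|_\infty\le L\}$ and $\ell_j=x+\log(eg/j)$. Choose weights $\omega_1\ge\dots\ge\omega_g>0$ with
$$
\omega_j^2\ge\frac{T+\theta\ell_j}{n},
$$
and put $\Omega_s(\beta)=\sum_{j\le s}\omega_j\|\beta\|_{(j)}$ and $\Omega=\Omega_g$. Equal weights give the Group Lasso norm, and decreasing weights give the Group Slope norm [9].

Choose also a level $c\in(0,L]$ such that
$$
c=L\qquad\text{or}\qquad\|f_0\|_\infty\le c. \tag{B}
$$
The choice $c=L$ assumes nothing about $f_0$. Let $\tilde\pi$ be obtained from $\pi$ by replacing it with its chords on $[-L,-c]$ and $[c,L]$. We use the losses
$$
\hat S(f)=\frac1n\sum_i\int_0^{f_i}(\tilde\pi(t)-Y_i)\,dt,\qquad
\hat Q_\tau(f)=\frac1n\sum_i\int_0^{f_i}\frac{\pi(t)-Y_i}{\pi'(t)+\tau}\,dt .
$$
Both are convex; for $\hat Q_\tau$ this is checked in Section 4.2. When $c=L$, $\hat S$ equals $\hat R$ up to an additive constant.

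Let $K\ge1$ be the numerical constant of Lemma 4.4. Set $\lambda=16K$, $\gamma=1/(640L^2)$, $\kappa_k=k(m+\ell_k)/n$ and
$$
\operatorname{pen}(b)=K\min_{1\le k\le g}\Big\{\frac{\kappa_k}\gamma+\min_{|J(b')|\le k}\Omega(b-b')\Big\},\qquad
\operatorname{crit}(b)=\hat S(f_b)+2\operatorname{pen}(b).
$$
The penalty is evaluated by sorting the blocks of $b$. The estimator is computed in four steps.

1. *Pilots.* For all powers of two $\tau\in[1/n,1/4]$ and $r\in[1,2n]$, let $\tilde\beta_{\tau,r}$ minimise $\hat Q_\tau(f_\beta)+r\Omega(\beta)$ over $\Gamma$. The *centres* are these vectors and $0$.
2. *Recentring.* For each centre $b$, let $\hat\beta(b)$ minimise $\hat S(f_\beta)+\lambda\Omega(\beta-b)$ over $\Gamma$.
3. *Selection.* Let $\hat\beta_1=\hat\beta(0)$, and let $\hat\beta_2$ minimise $\operatorname{crit}$ among all the $\hat\beta(b)$. Write $\hat f_1,\hat f_2$ for the corresponding functions.
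4. *Test.* Let $\hat V=\|(Y-\tilde\pi(\hat f_1))(\hat f_2-\hat f_1)\|_n^2$. Return $\hat f=[\hat f_2]_c$ if $L\pi'(c)\le1$ and
$$
\operatorname{crit}(\hat\beta_2)+4\gamma\hat V\le\operatorname{crit}(\hat\beta_1). \tag{3}
$$
Otherwise return $\hat f=[\hat f_1]_c$.

The loss $\hat Q_\tau$ equalises the curvature at all points with variance above $\tau$, and inflates the noise by only $\tau^{-1/2}$. One pilot is therefore close to the oracle in the norm $\Omega$. A "slow" oracle inequality, which needs no curvature, turns this distance into excess risk. The final test preserves the leading constant.

Several ingredients are borrowed. The limit $\hat Q_0$ is a covariate balancing loss [25], and related losses are studied with an $\ell_1$ penalty in [22]. Centring a penalty at a first estimate is used in transfer learning [4]. Penalising by an empirical variance comes from [21].

### 1.2 Oracle inequalities

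Let $\bar w_i=\max\{w_i,\pi'(L)\}$. For $0<\tau\le1/4$ define
$$
\|h\|_{n,\tau}^2=\frac1n\sum_i\min\{1,\bar w_i/\tau\}\,h_i^2,
$$
and let $\|h\|_{n,0}=\|h\|_n$. The restricted eigenvalue and the rate are
$$
\mu^2(s,\tau)=\inf_{\Delta\ne0:\ \Omega(\Delta)\le4\Omega_s(\Delta)}\frac{\|f_\Delta\|_{n,\tau}^2}{\sum_{j\le s}\|\Delta\|_{(j)}^2},\qquad
\rho(s,\tau)=\frac{\sum_{j\le s}\omega_j^2}{\mu^2(s,\tau)} .
$$
For $\tau\le\min_i\bar w_i$, they equal $\mu^2(s,0)$ and $\rho(s,0)$, which do not involve $f_0$. Call $\tau\in(0,1/4]$ *admissible* if $v^2\le\theta$ or $v^2\ell_1\le n\theta\tau$.

**Theorem 1.1.** *Assume (B). Each of the following holds with probability at least $1-6e^{-x}$. The infima run over $1\le s\le g$, over $\beta\in\Gamma$ with $|J(\beta)|\le s$, and over admissible $\tau$.*
$$
\mathcal E(\hat f)\le\inf_{s,\beta}\Big\{\mathcal E(f_\beta)+C\frac{L\rho(s,0)}{\pi'(c)}\Big\}, \tag{4}
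$$
$$
\mathcal E(\hat f)\le\inf_{s,\beta,\tau}\bigg\{\mathcal E(f_\beta)+C\sqrt{\frac{L\rho(s,\tau)\,\mathcal E(f_\beta)}{\tau}}+CL\rho(s,\tau)\Big(\frac1{\sqrt\tau}+L\Big)\bigg\}. \tag{5}
$$

Taking $c=\min(c_1,L)$ and $\tau=\epsilon_0$, when it is admissible, gives (2).

**Remark 1.1.** Take $\theta=\max_l\|\Phi_l\|_{\rm op}$ and equal weights $\omega^2=(T+\theta\ell_1)/n$. Then $\omega$ is at most a constant times the largest weight in [18], and $\mu(s,0)$ is at least the constant $\mu_1(s,3)$ there. So (4) implies (1), up to a numerical factor in the remainder. It has leading constant one, uses a smaller cone and does not need a bounded dictionary. With the smallest allowed weights and $\Phi_l=I$,
$$
\rho(s,\tau)\le C\,\frac{s\,(m+x+\log(eg/s))}{n\,\mu^2(s,\tau)},
$$
where $\mu$ is now a weighted restricted eigenvalue of the kind used in [1, 6].

**Remark 1.2.** With $c=L$, the estimator is of the form $f_\beta$ with $\beta\in\Gamma$, uses neither $c_1$ nor $s$ nor $\mu$, and satisfies (5) for every $f_0$. The infimum over $\tau$ passes from the Gram matrix to the Fisher information. For instance, suppose the rows with $w_i\ge\tau$ satisfy the RE condition on their own. Then (5) applies with this $\tau$, if admissible, however small the other variances are.

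### 1.3 Special case: $f_0$ linear

**Corollary 1.1.** *Let $f_0=f_{\beta_0}$ with $\beta_0\in\Gamma$ and $|J(\beta_0)|\le s$. Take $c=L$, and let $\epsilon_0\le\min_iw_i$ be admissible. With probability at least $1-6e^{-x}$,*
$$
\frac{\epsilon_0}{6L}\|\hat f-f_0\|_n^2\le\mathcal E(\hat f)\le CL\rho(s,0)\Big(\frac1{\sqrt{\epsilon_0}}+L\Big).
$$

This follows from (5) and Lemma 4.1(b). For a bounded dictionary with $\Phi_l=I$, admissibility holds once $n\epsilon_0$ exceeds a multiple of $m\ell_1$. The remainder in (1) can be small only in that range.

## 2. Lasso for logistic regression

### 2.1 Oracle inequalities

Let all groups be singletons, suppose $\|\phi_j\|_\infty\le c_2$, and take $\theta=c_2^2$. Every $\tau\in(0,1/4]$ is then admissible, so (2) holds with no relation between $n$, $s$, $p$ and $\epsilon_0$. The rate $\rho$ is at most $Cc_2^2s(x+\log p)/(n\mu^2)$ for the smallest equal weights. For the smallest decreasing weights, $\log p$ becomes $\log(ep/s)$.

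The factor $1/\epsilon_0$ in (1) is a real property of the Lasso, so the change of estimator is necessary.

**Theorem 2.1.** *Let $N$ be a power of two, $n=3N^2$, $p=N+2$ and $c_1=\log(N-1)$, so that $\epsilon_0\asymp n^{-1/2}$. There are a dictionary with $\|\phi_j\|_\infty\le1$ and $X^TX/n\succeq I/3$, and a $2$-sparse linear $f_0$ with $\|f_0\|_\infty=c_1$, for which the following holds with probability tending to one.*

*Let $1\le Q\le N^{1/4}$, $\Lambda\ge0$ and $c_1\le L\le\infty$. Add to $\hat R(f_b)$ any weighted or sorted $\ell_1$ penalty with weights in $[\Lambda/Q,\Lambda]$, possibly chosen from the data. Then every minimiser $b$ over $\Gamma$ satisfies*
$$
\mathcal E(f_b)\ge\frac{1}{CQ^2\sqrt n}.
$$

In this example the weights of [18] have $Q=O(1)$, and those of Slope have $Q^2=O(\log n)$. By contrast, Corollary 1.1 with $L=c_1$ and $x=\log n$ gives $\mathcal E(\hat f)\le Cn^{-3/4}\log^2n$.

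### 2.2 Optimality in polynomial time

Consider problems with $n\ge3$, $\|\phi_j\|_\infty\le1$, $X^TX/n\succeq I/2$ and $\|f_0\|_\infty\le c_1$, where $c_1\ge1$. Put $\epsilon_0=\pi'(c_1)$. An estimator receives $(X,Y,s,c_1)$ and may return any vector of $\mathbb R^n$. Say that it *attains* $(a,\alpha)\in[0,\infty)^2$ if, for some constant $M$ and all such problems, with probability at least $1-1/n$,
$$
\mathcal E(\hat f)\le(c_1\log n)^M\inf_{|J(\beta)|\le s,\ \|f_\beta\|_\infty\le c_1}\Big\{\epsilon_0^{-a}\,\mathcal E(f_\beta)+\epsilon_0^{-\alpha}\frac sn\Big\}. \tag{6}
$$
Inequality (1) corresponds to the pair $(0,1)$.

We use a special case of the hardness assumption of Buhai, Ding and Tiegel [10], who support it by low-degree and statistical query lower bounds; see also [16]. Let $b$ be uniform among the vectors of $\{0,\pm1\}^d$ with $k$ nonzero entries.

**(H)** *For fixed $0<\delta\le0.1$, no polynomial time test based on $o(\min(d,k^{2-\delta}))$ samples distinguishes, with probability $1-o(1)$, the null law $\mathcal N(0,I_{d+1})$ from the planted law*
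$$
\mathcal N\Big(0,\ I_{d+1}-\frac{1}{k+2}\binom{-1}{b}\binom{-1}{b}^{T}\Big).
$$

**Theorem 2.2.** *The estimator of Section 1.1 simultaneously attains every pair with*
$$
\alpha\ge\tfrac12\qquad\text{and}\qquad a+\alpha\ge1 .
$$
*Under (H), no polynomial time estimator attains any other pair.*

Thus, under (H), neither power of $\epsilon_0$ in the second branch of (2) can be lowered. The obstruction is computational: by (10) below, minimising $\operatorname{crit}$ over all of $\Gamma$ attains $(0,0)$.

## 3. Conclusion

Recentring the Group Lasso at a reweighted pilot, followed by a test, gives an oracle inequality with leading constant one and a smaller power of the inverse variance. The upper bounds and Theorem 2.1 are unconditional. Optimality among all polynomial time methods depends on (H) and concerns only the powers of $\epsilon_0$. We do not claim that the powers of $L$ are optimal.

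## 4. Proofs of main results

### 4.1 Preliminary lemmas

Write $\bar f_0=[f_0]_L$, so that $\bar w_i=\pi'(\bar f_{0,i})$. Define
$$
B(f,f')=\frac1n\sum_i\int_{f'_i}^{f_i}(\tilde\pi(t)-\tilde\pi(f_i'))\,dt,\qquad \mathcal D(f)=B(f,f_0).
$$
By (B) we have $\tilde\pi(f_0)=\pi_0$, hence
$$
\hat S(f)-\hat S(f')=\mathcal D(f)-\mathcal D(f')-\langle\xi,f-f'\rangle_n. \tag{7}
$$
The next four lemmas are proved in the Appendix.

**Lemma 4.1.** *For all $f,f'$, we have $B(f,f')\ge2\|\tilde\pi(f)-\tilde\pi(f')\|_n^2$. If $\|f\|_\infty,\|f'\|_\infty\le L$, then:*

(a) $\mathcal E([f]_c)\le\mathcal D(f)\le\mathcal E(f)$;

(b) $\max\{\|f-\bar f_0\|_w^2,\ \tau\|f-\bar f_0\|_{n,\tau}^2\}\le6L\,\mathcal D(f)$;

(c) $\pi'(c)\|f-f'\|_n^2\le6L\,B(f,f')$.

**Lemma 4.2.** *Let $\beta\in\Gamma$, $|J(\beta)|\le s$ and $\rho=\rho(s,\tau)<\infty$, where $0\le\tau\le1/4$. Then $\rho\ge\rho(s,0)\ge\max(\kappa_s,\ell_1/n)$ and $\Omega(\beta)\le L\sqrt\rho$. For every $\Delta$,*
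$$
\Omega(\beta)-\Omega(\beta+\Delta)\le2\sqrt\rho\,\|f_\Delta\|_{n,\tau}-\tfrac12\Omega(\Delta).
$$

**Lemma 4.3.** *Let $\zeta_1,\dots,\zeta_n$ be independent and centred. Suppose either that $\mathbb Ee^{t\zeta_i}\le e^{t^2/2}$ for all $t$ and $i$, or that $\mathbb E\zeta_i^2\le1$ and $|\zeta_i|\le M$ for all $i$, where $M^2v^2\ell_1\le n\theta$. Then*
$$
\mathbb E\sup_{\Omega(u)\le1}|\langle\zeta,f_u\rangle_n|\le C .
$$
*Moreover, with probability at least $1-e^{-x}$, $|\langle\xi,f_u\rangle_n|\le2\Omega(u)$ for all $u$.*

**Lemma 4.4.** *The following holds for a large enough numerical $K$. Let $\chi_1,\dots,\chi_n$ be fixed $1$-Lipschitz functions vanishing at $0$. With probability at least $1-e^{-x}$, for all $b\in\mathbb R^p$ and all $h\in\{f_b,f_b-\bar f_0\}$ with $\|h\|_\infty\le2L$,*
$$
\Big|\frac1n\sum_i\xi_i\chi_i(h_i)\Big|\le\gamma\|h\|_w^2+\operatorname{pen}(b).
$$

### 4.2 Accuracy of the pilots

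**Lemma 4.5.** *Fix $\beta\in\Gamma$ with $|J(\beta)|\le s$ and an admissible power of two $\tau$. Put $A=\mathcal E(f_\beta)$, $\rho=\rho(s,\tau)$ and $\Xi=(A+L\rho)/\tau$. With probability at least $1-2e^{-x}$, some centre $b$ satisfies $\Omega(b-\beta)\le C\sqrt{L\rho\,\Xi}$.*

*Proof.* If $\rho\ge\tau$, the centre $0$ works, since $\Omega(\beta)\le L\sqrt\rho\le L\rho/\sqrt\tau$. So assume $\tau>\rho\ge\ell_1/n$. Then $\tau$ belongs to the grid, and either form of admissibility gives $v^2\ell_1\le n\theta\tau$.

*Curvature.* Let $q(t,y)=\int_0^t(\pi(u)-y)/(\pi'(u)+\tau)\,du$. Define $\delta>0$ by $\delta+\delta^2=\tau$, so that $\pi'+\tau=(\pi+\delta)(1-\pi+\delta)$. Partial fractions give
$$
(1+2\delta)\,\partial_t^2q(t,y)=\frac{(y+\delta)e^t}{((1+\delta)e^t+\delta)^2}+\frac{(1-y+\delta)e^t}{(\delta e^t+1+\delta)^2}.
$$
Hence $q$ is convex in $t$, and $\log\partial_t^2q$ is $1$-Lipschitz. This is self-concordance in the sense of [3]. Let $\psi(h)=h^2/2$ for $|h|\le1$ and $\psi(h)=|h|-1/2$ otherwise. Keeping only the curvature within distance one of $t$, we obtain
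$$
q(t+h,y)-q(t,y)\ge h\,\partial_tq(t,y)+e^{-1}\psi(h)\,\partial_t^2q(t,y).
$$
Take $t=\bar f_{0,i}$ and $y=Y_i$. Direct differentiation gives
$$
\partial_t^2q(t,Y_i)=\frac{\bar w_i+\sigma_i(Y_i-\pi(t))}{\bar w_i+\tau},\qquad \sigma_i=\frac{\pi''(t)}{\bar w_i+\tau}\in[-1,1].
$$
The lower bound therefore equals
$$
\frac{e^{-1}\bar w_i\psi(h)-(Y_i-\pi(t))\varphi_i(h)}{\bar w_i+\tau},\qquad \varphi_i(h)=h-e^{-1}\sigma_i\psi(h).
$$
The function $\varphi_i$ is $2$-Lipschitz and has the sign of $h$. Suppose $|t+h|\le L$. Then $\psi(h)\ge h^2/(4L)$. Also $(\pi_{0,i}-\pi(t))\varphi_i(h)\le0$, because $t$ is the projection of $f_{0,i}$ on $[-L,L]$. Summing over $i$, for all $b\in\Gamma$,
$$
\hat Q_\tau(f_b)-\hat Q_\tau(f_\beta)\ge\frac{\|f_b-\bar f_0\|_{n,\tau}^2}{24L}-W(b-\beta)-U,
$$
where, with $h^*=f_\beta-\bar f_0$,
$$
W(\Delta)=\frac1n\sum_i\xi_i\frac{\varphi_i(h_i^*+f_\Delta(z_i))-\varphi_i(h_i^*)}{\bar w_i+\tau},\qquad
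U=\hat Q_\tau(f_\beta)-\hat Q_\tau(\bar f_0)+\frac1n\sum_i\frac{\xi_i\varphi_i(h_i^*)}{\bar w_i+\tau}.
$$

*The term $U$.* Between $\bar f_{0,i}$ and $f_\beta(z_i)$, the function $\pi-\pi_{0,i}$ has the sign of $h_i^*$. Hence $\mathbb EU\le A/\tau$. Also $U-\mathbb EU=\langle\xi,d\rangle_n$ for a fixed vector with $|d_i|\le3|h_i^*|/\tau$. We have $\|h^*\|_w^2\le6LA$, $\|h^*\|_\infty\le2L$ and $x/n\le\rho$. Bernstein's inequality gives $U\le C\,\Xi$ with probability at least $1-e^{-x}$.

Since $\|h^*\|_{n,\tau}^2\le6L\,\Xi$, on this event there is a numerical $C_1$ such that, for all $b\in\Gamma$ and $\Delta=b-\beta$,
$$
\hat Q_\tau(f_b)-\hat Q_\tau(f_\beta)\ge\frac{\|f_\Delta\|_{n,\tau}^2}{48L}-W(\Delta)-C_1\Xi .
$$

*The term $W$.* The variables $\zeta_i=\sqrt\tau\,\xi_i/(\bar w_i+\tau)$ have variance at most $1$ and are bounded by $\tau^{-1/2}$. If $\Omega(\Delta)\le M$, then $\sum_l\|\Delta^l\|_2\le M\sqrt{n/(\theta x)}$. Consequently
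$$
\sqrt{\frac xn}\,\|f_\Delta\|_n\le M,\qquad \frac{x\|f_\Delta\|_\infty}{n\sqrt\tau}\le M\sqrt{\frac{v^2x}{n\theta\tau}}\le M .
$$
By Lemmas 5.1 and 4.3, there is a numerical $C_2\ge1$ such that, for each fixed $M$, with probability at least $1-e^{-x}$,
$$
\sup_{\Omega(\Delta)\le M}|W(\Delta)|\le C_2M/\sqrt\tau .
$$

*Localisation.* We use the convexity argument of [23]. Let $r^*=4C_2\sqrt{\Xi/(L\rho)}$, which is at least $4C_2/\sqrt\tau$. If $r^*>n$, then $4C_2\sqrt{L\rho\,\Xi}\ge L\rho n\ge L\sqrt\rho$, and the centre $0$ works again.

Otherwise take a grid value $r\in[r^*,2r^*]$ and put
$$
M=5C_1\Xi/r+200Lr\rho\le C\sqrt{L\rho\,\Xi}.
$$
Suppose $\Omega(\tilde\beta_{\tau,r}-\beta)>M$. Some $b=\beta+\Delta$ on the segment from $\beta$ to $\tilde\beta_{\tau,r}$ has $\Omega(\Delta)=M$. By convexity, its penalised loss is at most that of $\beta$. On the two events above, Lemma 4.2 yields
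$$
\frac{\|f_\Delta\|_{n,\tau}^2}{48L}-\frac{rM}4-C_1\Xi\le2r\sqrt\rho\,\|f_\Delta\|_{n,\tau}-\frac{rM}2 .
$$
This forces $rM/4\le C_1\Xi+48Lr^2\rho$, contrary to the choice of $M$. ∎

### 4.3 Proof of Theorem 1.1

The right sides of (4) and (5) are deterministic, so it suffices to treat fixed $s,\beta,\tau$. Rounding $\tau$ up to a power of two preserves admissibility and at most doubles $\rho(s,\tau)$, so we assume that $\tau$ is one. Put $A=\mathcal E(f_\beta)$, $\rho=\rho(s,\tau)$ and $\rho_0=\rho(s,0)$.

We work on the events of Lemmas 4.3 and 4.5, and on three events from Lemma 4.4. One has $\chi_i(t)=t$. The other two have
$$
\chi_i(t)=\frac{(1-2q_i)\min(t^2,4L^2)}{4L},\qquad q\in\{\pi_0,\ \tilde\pi(f_\beta)\}.
$$
The total failure probability is at most $6e^{-x}$.

**Step 1: the estimator centred at zero.** Let $\Delta=\hat\beta_1-\beta$ and $B=B(f_\beta,\hat f_1)$. As in [17, 24], first order optimality gives
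$$
\hat S(\hat f_1)+B+\lambda\Omega(\hat\beta_1)\le\hat S(f_\beta)+\lambda\Omega(\beta).
$$
Set $G=\mathcal D(\hat f_1)+B/2+\lambda\Omega(\Delta)/4$. By (7) and Lemmas 4.1–4.3,
$$
G+B/2\le A+2\lambda\min\{\sqrt{\rho_0}\,\|f_\Delta\|_n,\ \sqrt\rho\,\|f_\Delta\|_{n,\tau}\}.
$$
Lemma 4.1 gives $\|f_\Delta\|_n^2\le6LB/\pi'(c)$ and $\|f_\Delta\|_{n,\tau}\le\sqrt{6L/\tau}\,(\sqrt G+\sqrt A)$. Therefore
$$
G\le A+\frac{12\lambda^2L\rho_0}{\pi'(c)},\qquad \sqrt G\le\sqrt A+2\lambda\sqrt{\frac{6L\rho}\tau}. \tag{8}
$$
If $L\pi'(c)>1$, the output is $[\hat f_1]_c$. The first bound in (8) then proves both assertions, since $L\rho_0/\pi'(c)\le L^2\rho$. From now on $L\pi'(c)\le1$.

**Step 2: the test preserves the leading constant.** Let $h=\hat f_2-\hat f_1$, $P_j=\operatorname{pen}(\hat\beta_j)$ and $P=P_1+P_2$. Since $\kappa_k/k$ is nonincreasing, $\operatorname{pen}(\hat\beta_2-\hat\beta_1)\le P$. We have the identity
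$$
(Y_i-q_i)^2=w_i+(\pi_{0,i}-q_i)^2+(1-2q_i)\xi_i .
$$
For both choices of $q$, Lemma 4.4 gives
$$
\Big|\frac1n\sum_i(1-2q_i)\xi_ih_i^2\Big|\le\tfrac12\|h\|_w^2+4LP .
$$
Take $q=\tilde\pi(f_\beta)$. Then $\|(Y-q)h\|_n^2\le2\hat V+4L^2B$ by Lemma 4.1, so
$$
\|h\|_w^2\le4\hat V+8L^2B+8LP .
$$
If (3) holds, then (7) and Lemma 4.4 give
$$
\mathcal D(\hat f_2)-\mathcal D(\hat f_1)\le2P_1-2P_2-4\gamma\hat V+\gamma\|h\|_w^2+P\le4P_1+B/2 .
$$
Also $4P_1\le\lambda\Omega(\Delta)/4+4K\kappa_s/\gamma$. Whatever the outcome of the test, it follows that
$$
\mathcal E(\hat f)\le G+CL^2\rho_0. \tag{9}
$$
Together with (8) and $L\le1/\pi'(c)$, this proves (4). It also proves (5) when $A\ge L\rho/\tau$.

**Step 3: the output competes with every candidate.** Let $F(b)=\mathcal D(f_b)+\operatorname{pen}(b)$. By Lemmas 4.4 and 4.1(b), for $b\in\Gamma$,
$$
|\langle\xi,f_b-\bar f_0\rangle_n|\le\tfrac12\mathcal D(f_b)+\operatorname{pen}(b).
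$$
With $Z=\hat S(\bar f_0)-\mathcal D(\bar f_0)$, identity (7) then yields
$$
\tfrac12F(b)\le\operatorname{crit}(b)-Z\le3F(b),\qquad b\in\Gamma. \tag{10}
$$
In particular $F(\hat\beta_2)\le6F(\hat\beta(b))$ for each centre $b$.

The quadratic bound of Step 2 with $q=\pi_0$ gives $\|\xi h\|_n^2\le\frac32\|h\|_w^2+4LP$. Moreover $\|h\|_w^2\le12L(\mathcal D(\hat f_1)+\mathcal D(\hat f_2))$. Hence
$$
\hat V\le2\|\xi h\|_n^2+4L^2\mathcal D(\hat f_1)\le40L^2\big(F(\hat\beta_1)+F(\hat\beta_2)\big).
$$
If (3) fails, (10) shows that
$$
\tfrac12F(\hat\beta_1)\le3F(\hat\beta_2)+\tfrac14\big(F(\hat\beta_1)+F(\hat\beta_2)\big),
$$
so $F(\hat\beta_1)\le13F(\hat\beta_2)$. In all cases, $\mathcal E(\hat f)\le78F(\hat\beta(b))$ for each centre $b$.

**Step 4: recentring.** Compare the objective at $\hat\beta(b)$ and at $\beta$. By (7), Lemma 4.3 and the triangle inequality,
$$
\mathcal D(f_{\hat\beta(b)})+(\lambda-2)\,\Omega(\hat\beta(b)-\beta)\le A+2\lambda\,\Omega(b-\beta).
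$$
Since $\lambda-2\ge K$, we get $F(\hat\beta(b))\le A+2\lambda\Omega(b-\beta)+K\kappa_s/\gamma$. With the centre of Lemma 4.5, Step 3 gives
$$
\mathcal E(\hat f)\le C\Big(A+\sqrt{\frac{L\rho A}\tau}+\frac{L\rho}{\sqrt\tau}+L^2\rho\Big).
$$
In the remaining case $A<L\rho/\tau$, we have $A\le\sqrt{L\rho A/\tau}$, and (5) follows. ∎

**Remark 4.1.** It is enough to solve each convex program to accuracy $n^{-2}$ in value. This adds $n^{-2}\le\rho_0$ to the comparisons in Lemma 4.5 and Step 4. In Step 1, comparison with $\hat\beta_1+(\beta-\hat\beta_1)/(nL)$ gives the first order inequality up to $2L/n\le2L\rho_0$. Only numerical constants change.

### 4.4 Proof of Theorem 2.1

We use the alternative between noise and bias that is studied for least squares in [5]. Split the rows into sets $I_1,I_2,I_3$ of size $N^2$, and put
$$
\phi_1=\mathbf 1_{I_1}+\mathbf 1_{I_2},\qquad \phi_2=\mathbf 1_{I_1}-\mathbf 1_{I_2},\qquad f_0=\frac{c_1}2(\phi_1+\phi_2)=c_1\mathbf 1_{I_1}.
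$$
The other $N$ columns vanish outside $I_3$. On $I_3$ they form a Hadamard matrix of order $N$, with each row repeated $N$ times. All columns are orthogonal, and $\|\phi_j\|_n^2\ge1/3$.

Let $S_k$ be the sum of the $\xi_i$ over the copies of the $k$th Hadamard row. The $S_k$ are independent, with $\mathbb ES_k^2=N/4$ and $\operatorname{Var}(S_k^2)\le N^2/8$. Moreover $\sum_{j\ge3}\langle\xi,\phi_j\rangle_n^2=Nn^{-2}\sum_kS_k^2$, which has mean $1/(36N)$. Let $\bar Y$ be the mean response on $I_1$. By Chebyshev's inequality, with probability tending to one,
$$
\sum_{j\ge3}\langle\xi,\phi_j\rangle_n^2\ge\frac1{49N},\qquad \Big|\bar Y-1+\frac1N\Big|\le N^{-4/3}.
$$
We use Pinsker's inequality $\mathcal E(f)\ge2\|\pi(f)-\pi_0\|_n^2$.

*Case $\Lambda\le1/(14N)$.* If $|f_b|=L$ at a row of $I_3$, the same holds at $N$ rows, and $\mathcal E(f_b)\ge1/(CN)$. Otherwise each $b_j$, $j\ge3$, can be moved in both directions within $\Gamma$. Optimality gives $|\langle Y-\pi(f_b),\phi_j\rangle_n|\le\Lambda$. By the Bessel and triangle inequalities,
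$$
\|\pi(f_b)-\pi_0\|_n\ge\frac1{7\sqrt N}-\Lambda\sqrt N\ge\frac1{14\sqrt N},
$$
which proves the claim.

*Case $\Lambda>1/(14N)$.* If $\min(b_1,b_2)\le0$, then $b_1+b_2\le|b_1-b_2|$. So either $f_b\le1$ on $I_1$ or $|f_b|>1$ on $I_2$, and $\mathcal E(f_b)\ge1/C$.

Otherwise, decreasing $b_1$ and $b_2$ at unit speed is feasible and lowers the penalty at a rate of at least $2\Lambda/Q$. Optimality gives $\frac23(\bar Y-\pi(b_1+b_2))\ge2\Lambda/Q$. For large $N$, it follows that $1-\pi(b_1+b_2)\ge1/N+\delta$ with $\delta=1/(7NQ)$. The divergence at each row of $I_1$ is then at least
$$
\int_{1/N}^{1/N+\delta}\frac{u-1/N}{u(1-u)}\,du\ge\frac{N\delta^2}4=\frac1{196NQ^2}.\qquad∎
$$

### 4.5 Proof of Theorem 2.2

For the first assertion, use (5) with $c=L=c_1$, $\theta=1$, $x=\log(6n)$, $\tau=\epsilon_0$ and the smallest weights. Since $p\le n$, we have $\rho\le Cs\log n/n$. It remains to note that
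$$
\sqrt{L\rho A/\epsilon_0}\le\epsilon_0^{-a}A+\epsilon_0^{a-1}L\rho .
$$

Now suppose that a polynomial time estimator attains another pair. We construct a test contradicting (H). The passage from a negative spike to a linear regression follows [10, 16]. We embed that regression in a logistic problem whose RE condition is supplied by rows of small variance.

Let $k\to\infty$ and $\Lambda=\log k$. There are two cases.

* **Case I:** $\alpha<1/2$. Put $\tau=k^{-2}\Lambda^{-3}$, and choose $\delta\le0.1$ with $0<2\delta<1-2\alpha$.
* **Case II:** $\alpha\ge1/2$ and $a+\alpha<1$. Choose $t$ with $1/(1-a)<t<1/\alpha$. Put $\tau=k^{-t}$, and choose $\delta\le0.1$ with $0<2\delta<1-t\alpha$.

Let $p=d+1$ be the power of two in $[k^3,2k^3)$, and set $N=\lceil k^{2-2\delta}\rceil$ and $r=k^{20}$. The test uses $2N$ samples $(y_i,u_i)\in\mathbb R\times\mathbb R^d$. Under the planted law the precision matrix is $I+\binom{-1}{b}\binom{-1}{b}^T$, so, given $b$,
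$$
y_i\mid u_i\sim\mathcal N(h_i,\tfrac12),\quad h_i=\tfrac12b^Tu_i,\qquad
u_i\mid y_i\sim\mathcal N\Big(\frac{y_ib}{k+1},\ I-\frac{bb^T}{k+1}\Big). \tag{11}
$$
For $i\le N$, draw independent $\eta_i\sim\mathcal N(0,1/2)$ and set $y_i^\pm=y_i\pm\eta_i$. Under the planted law, given $b$ and $u_1,\dots,u_N$, the vectors $y^+$ and $y^-$ are independent $\mathcal N(h,I_N)$.

*The design.* If some entry of $u_1,\dots,u_N$ exceeds $\Lambda$ in absolute value, answer "null". This has probability $o(1)$. Otherwise let $H$ be a Hadamard matrix of order $p$ whose last column consists of ones. Form $X$ from

* $pr$ copies of each row $(u_i^T/\Lambda,0)$, $i\le N$;
* $Nr$ copies of each row of $H$.

Then $n=2Npr$, all entries lie in $[-1,1]$, and $X^TX/n\succeq I/2$.

Define $c_*>0$ by $\pi'(c_*)=\tau$. Set $c_1=c_*+1$ and $s=k+1$, so that $\epsilon_0\asymp\tau$. Under the planted law, consider
$$
\beta=\Big(\frac{\Lambda b}{\sqrt{pr}},\,-c_*\Big),\qquad h'=\Lambda\sqrt{\frac{N\tau}p}\;H\binom b0 .
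$$
On the two kinds of rows, $f_\beta$ takes the values $2h_i/\sqrt{pr}$ and $-c_*+h_j'/\sqrt{Nr\tau}$. We have $|h_i|,|h_j'|\le k\Lambda$ and $\|f_\beta\|_\infty\le c_1$.

*The responses.* On rows of the first kind, generate responses from $y_i^+$ by Lemma 5.2, with $R=pr$ and $t_0=0$.

In Case II, draw independent Bernoulli$(\pi(-c_*))$ responses on rows of the second kind. The target $f_0$ equals $f_\beta$ on the first kind and $-c_*$ on the second. Taylor's formula gives
$$
n\,\mathcal E(f_\beta)\le C\|h'\|_2^2=C\Lambda^2N\tau k .
$$

In Case I the target is $f_0=f_\beta$, and we use the last $N$ samples. Put
$$
\varsigma^2=\sum_{i>N}y_i^2,\qquad \nu=\frac{\Lambda(k+1)\sqrt{N\tau}}\varsigma .
$$
With probability $1-o(1)$ we have $\nu\le4\Lambda^{-1/2}$; otherwise answer "null". Let $Z$ be a new standard Gaussian vector. By (11), given $b$ and $(y_i)_{i>N}$,
$$
\frac\nu\varsigma\sum_{i>N}y_iu_i+\sqrt{1-\nu^2}\,Z\ \sim\ \mathcal N\Big(\Lambda\sqrt{N\tau}\,b,\ I-\frac{\nu^2bb^T}{k+1}\Big).
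$$
This covariance differs from $I$ in a single direction, by at most $\nu^2=o(1)$. Append an independent standard Gaussian coordinate and multiply by the orthogonal matrix $H/\sqrt p$. The result is within $o(1)$ of $\mathcal N(h',I_p)$ in total variation. Apply Lemma 5.2 to its coordinates, with $R=Nr$ and $t_0=-c_*$.

The errors from Lemma 5.2 sum to at most $Cpk^2\Lambda^2/\sqrt{r\tau}=o(1)$. In both cases, given $b$ and $X$, the responses are therefore within $o(1)$ in total variation of the logistic model with target $f_0$.

*The test.* Run the estimator on these data. Under the planted law, (6) shows that with probability $1-o(1)$, up to a power of $\Lambda$,
$$
n\,\mathcal E(\hat f)\lesssim
\begin{cases}k^{1+2\alpha}&\text{in Case I},\\ Nk^{1-t(1-a)}+k^{1+t\alpha}&\text{in Case II}.\end{cases}
$$
Thus $n\mathcal E(\hat f)=o(N)$. Let $\bar q_i$ be the average of $\pi(\hat f)$ over the copies of the $i$th row of the first kind, and set $\hat h_i=2\sqrt{pr}\,(\bar q_i-1/2)$. Since
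$$
2\sqrt{pr}\,\big(\pi(2h_i/\sqrt{pr})-\tfrac12\big)=h_i+O\big(|h_i|^3/(pr)\big),
$$
the Pinsker and Jensen inequalities give
$$
\|\hat h-h\|_2\le\sqrt{2n\,\mathcal E(\hat f)}+o(1)=o(\sqrt N).
$$
Hence $\|y^--\hat h\|_2^2\le7N/6$ with probability $1-o(1)$.

Under the null law, given everything used to compute $\hat h$, the vector $y^-$ is $\mathcal N(y^+/3,\frac43I_N)$. So $\|y^--\hat h\|_2^2$ stochastically dominates $\frac43\chi^2_N$, and exceeds $7N/6$ with probability $1-o(1)$. Thresholding at $7N/6$ contradicts (H). ∎

## 5. Appendix

### 5.1 Proof of Lemma 4.1

Since $0\le\tilde\pi'\le1/4$,
$$
\int_u^{u'}(\tilde\pi-\tilde\pi(u))\ge4\int_u^{u'}(\tilde\pi-\tilde\pi(u))\,\tilde\pi'=2(\tilde\pi(u')-\tilde\pi(u))^2,
$$
which is the first claim.

The risk $\mathcal E$ is given by the same integral as $\mathcal D$, with $\pi$ in place of $\tilde\pi$. So (a) is immediate if $c=L$. Otherwise $\|f_0\|_\infty\le c$, and concavity gives $\pi_{0,i}\le\tilde\pi\le\pi$ on $[c,L]$. The reverse inequalities hold on $[-L,-c]$, and (a) follows.

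As $\log\pi'$ is $1$-Lipschitz, for $|t|,|u|\le L$ we have
$$
|\pi(t)-\pi(u)|\ge\pi'(u)(1-e^{-|t-u|})\ge\frac{\pi'(u)|t-u|}{3L}.
$$
For $|u|\le c$, the inequality between the outer terms also holds for $\tilde\pi$. Indeed, both sides are affine in $t$ on each chord, and it holds at the endpoints.

Now $\|\bar f_0\|_\infty\le c$, and $\mathcal D(f)\ge B(f,\bar f_0)$ because $\bar f_0$ lies between $f_0$ and $f$. Integration gives $6L\mathcal D(f)\ge\frac1n\sum_i\bar w_i(f_i-\bar f_{0,i})^2$, hence (b). Taking $u=\pm c$ shows that $\tilde\pi'\ge\pi'(c)/(3L)$ on $[-L,L]$, hence (c). ∎

### 5.2 Proof of Lemma 4.2

Vectors supported on one group belong to the cone. So $\mu^2(s,0)$ is at most the smallest eigenvalue of each $\Phi_l$. This gives $T\ge m\mu^2(s,0)$ and $\theta\ge\mu^2(s,0)$, and therefore
$$
\rho\ge\rho(s,0)\ge\frac1n\sum_{j\le s}(m+\ell_j)\ge\max(\kappa_s,\ell_1/n).
$$
On the cone, the Cauchy–Schwarz inequality gives $\Omega_s(\Delta)\le\sqrt\rho\,\|f_\Delta\|_{n,\tau}$. The choice $\Delta=\beta$ bounds $\Omega(\beta)$.

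We now argue as in [6]. The norm $\Omega$ is a maximum over assignments of weights to groups. Take $J\supseteq J(\beta)$ with $|J|=s$. Assign the first $s$ weights to $J$ in the order of the $\|\beta^l\|_2$, and the rest to $J^c$ in the order of the $\|\Delta^l\|_2$. This gives
$$
\Omega(\beta+\Delta)\ge\Omega(\beta)-2\Omega_s(\Delta)+\Omega(\Delta).
$$
Finally, $2\Omega_s(\Delta)-\frac12\Omega(\Delta)$ is negative outside the cone, and at most $2\sqrt\rho\,\|f_\Delta\|_{n,\tau}$ inside it. ∎

### 5.3 Proof of Lemma 4.3

Let $Z_l=\|X_l^T\zeta\|_2/n$. For all $y>0$ we have $\mathbb P(Z_l>F(y))\le e^{-y}$, where in the two respective cases
$$
F(y)=\sqrt{\frac{2T+3\theta y}n},\qquad F(y)=C\Big(\sqrt{\frac Tn}+\sqrt{\frac{\theta y}n}+\frac{Mvy}n\Big).
$$
The first follows from inequality (12) below. The second is Lemma 5.1 for the set $\{X_lu:\|u\|_2\le1\}$. In both cases $F(\ell_j)\le C\omega_j$, and $F(ty)\le tF(y)$ for $t\ge1$.

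Let $E_l=\inf\{y\ge0:Z_l\le F(y)\}$ and $E=\log(g^{-1}\sum_le^{E_l/2})\ge0$. Then $\mathbb Ee^{E}\le2$. The $j$th largest $E_l$ is at most $2E+2\log(g/j)$, so
$$
Z_{(j)}\le F\big(2E+2\log(g/j)\big)\le C(1+E)\,\omega_j .
$$
Since $|\langle\zeta,f_u\rangle_n|\le\sum_jZ_{(j)}\|u\|_{(j)}$, the first claim follows.

By Hoeffding's lemma, $\zeta=2\xi$ falls under the first case. With probability at least $1-e^{-x}$ we have $E\le x+1$, and then $Z_{(j)}\le F(2\ell_j)\le\sqrt6\,\omega_j$. This proves the second claim. ∎

### 5.4 Proof of Lemma 4.4

In this proof $C$ does not depend on $K$. Fix a set $J$ of $k$ groups and an integer $j\ge1$. Put
$$
y=2^jn\kappa_k,\qquad r=\frac y{n\gamma},\qquad \delta=\sqrt{r/\gamma},
$$
so that $\delta\sqrt{y/n}=r$. Let $V$ be spanned by $\bar f_0$ and the columns in the groups of $J$. Its dimension is at most $km+1\le y$. Consider
$$
\mathcal H=\{h=a+f_u:\ a\in V,\ \Omega(u)\le r,\ \|h\|_w\le\sqrt K\delta,\ \|h\|_\infty\le2L\},
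$$
and fix one decomposition of each element.

By Lemma 4.3 for Gaussian variables and Sudakov's inequality (13), the set $\{f_u:\Omega(u)\le r\}$ is covered by $e^{Cy}$ balls of radius $\delta$ for $\|\cdot\|_n$. Partition $\mathcal H$ accordingly. In a cell with a chosen element $h^\circ=a^\circ+f_{u^\circ}$, we have
$$
h=h^\circ+(a-a^\circ)+f_{u-u^\circ},\qquad \|a-a^\circ\|_w\le4\sqrt K\delta,\qquad \Omega(u-u^\circ)\le2r .
$$
Let $\zeta_i=e_i\xi_i$, with independent random signs $e_i$. Expand $a-a^\circ$ in a basis of $V$ that is orthonormal for $\|\cdot\|_w$, and apply Lemma 4.3 to the last term. This gives
$$
\mathbb E\sup_{\rm cell}|\langle\zeta,h\rangle_n|\le\frac{\sqrt K\delta}{\sqrt n}+4\sqrt K\delta\sqrt{\frac yn}+Cr\le C\sqrt K\,r .
$$
Apply Lemma 5.1 in each cell, at a level equal to a large enough multiple of $y$. Note that $Ly/n=L\gamma r\le r$. A union bound over the cells shows that, with probability at least $1-e^{-y}$,
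$$
\sup_{h\in\mathcal H}\Big|\frac1n\sum_i\xi_i\chi_i(h_i)\Big|\le C\sqrt K\,r\le\frac{Kr}2,
$$
provided $K$ is large enough. Summed over $J$ and $j$, the failure probabilities are at most
$$
\sum_{k=1}^g\binom gk\sum_{j\ge1}e^{-2^jn\kappa_k}\le\sum_{k=1}^g\binom gke^{-n\kappa_k}\le\sum_{k\ge1}e^{-k(1+x)}\le e^{-x}.
$$
Given $b$ and $h$, choose $k$ and $J$ that realise $\operatorname{pen}(b)$. Since $\operatorname{pen}(b)\ge K\kappa_k/\gamma$, some $j\ge1$ satisfies
$$
Kr/2\le\gamma\|h\|_w^2+\operatorname{pen}(b)\le Kr .
$$
Then $h\in\mathcal H$, and the lemma follows. ∎

### 5.5 Probabilistic tools

Let the $\zeta_i$ be independent with $\mathbb Ee^{t\zeta_i}\le e^{t^2/2}$, and let $\Sigma\succeq0$. By [15], for $y>0$,
$$
\mathbb P\Big(\zeta^T\Sigma\zeta>\operatorname{tr}\Sigma+2\sqrt{y\operatorname{tr}\Sigma^2}+2y\|\Sigma\|_{\rm op}\Big)\le e^{-y}. \tag{12}
$$
Let $Z$ be standard Gaussian in $\mathbb R^n$. Sudakov's inequality [19, Theorem 3.18] bounds the covering number $N_\delta$ of $\mathcal H\subset\mathbb R^n$, at radius $\delta$ for $\|\cdot\|_n$, by
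$$
\delta\sqrt{\frac{\log N_\delta}n}\le C\,\mathbb E\sup_{h\in\mathcal H}\langle Z,h\rangle_n. \tag{13}
$$

The next lemma is Bousquet's inequality [8], with the mean bounded by symmetrisation and the contraction principle [19, Theorem 4.12].

**Lemma 5.1.** *Let the $\zeta_i$ be independent and centred with $|\zeta_i|\le M$, and let the $e_i$ be independent random signs. Let the $\chi_i$ be $1$-Lipschitz with $\chi_i(0)=0$, and let $\mathcal H\subset\mathbb R^n$ be bounded. For $y>0$, with probability at least $1-e^{-y}$,*
$$
\sup_{\mathcal H}\Big|\sum_i\zeta_i\chi_i(h_i)\Big|\le C\Big(\mathbb E\sup_{\mathcal H}\Big|\sum_ie_i\zeta_ih_i\Big|+\sup_{\mathcal H}\Big(y\sum_ih_i^2\,\mathbb E\zeta_i^2\Big)^{1/2}+My\sup_{\mathcal H}\|h\|_\infty\Big).
$$

**Lemma 5.2.** *Let $R\ge1$ be an integer, $t_0\in\mathbb R$ and $\sigma^2=R\pi'(t_0)$. From one observation $Z\sim\mathcal N(h,1)$, with $h$ unknown, one can generate $R$ binary variables in polynomial time. Their joint law is within $C(1+h^2)/\sigma$, in total variation, of that of independent Bernoulli$(\pi(t_0+h/\sigma))$ variables.*

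*Proof.* Round $R\pi(t_0)+\sigma Z$ to the nearest integer in $[0,R]$, and place that many ones uniformly at random. We may assume $1+h^2\le\sigma$. For $q=\pi(t_0+h/\sigma)$, Taylor's formula gives
$$
Rq=R\pi(t_0)+\sigma h+O(h^2),\qquad Rq(1-q)=\sigma^2\big(1+O(|h|/\sigma)\big).
$$
So the law of $R\pi(t_0)+\sigma Z$ is within $C(1+h^2)/\sigma$ of $\mathcal N(Rq,Rq(1-q))$. By [11, Section 7.1], the latter law, rounded to the nearest integer, is within $C/\sqrt{Rq(1-q)}$ of Binomial$(R,q)$. Since $Rq(1-q)\ge\sigma^2/e$, the claim follows. ∎
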